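# A Comparison of Rolling Stock Models under Branching and Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passenger railway operators assign train units to trips by solving integer programs. In the setting of Netherlands Railways (NS), three such programs are known to have the same linear programming bound: the Composition model, and the Hypergraph model with either depot timelines or direct connection arcs. The first is a projection of the other two. We ask whether this projection loses anything once a solver branches and adds cuts, and we settle the question for every pair of models. On lines where $n$ trains shunt in a fixed order and in a bounded number of waves, the depot model always has a variable branching tree of size $n^{O(\log n)}$, while the other two models can need $2^{\Omega(n)}$. On other instances, one round of Chvátal–Gomory cuts solves the direct connection model, while the other two need exponentially many steps even with arbitrary split disjunctions and split cuts. This last separation occurs with two peaks per depot and is impossible with one.

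## 1 Introduction

Models for rolling stock scheduling are usually judged by their size and by their linear programming (LP) bound. Grimm et al. (2023) apply these criteria to the Composition model of Fioole et al. (2006) and to variants of the Hypergraph model of Borndörfer et al. (2016). They prove that, in the NS setting, the Composition model is the projection of the full Hypergraph model, whether the latter parks train units on depot timelines or links trips by all possible direct connection arcs. In their experiments, the Composition model is the fastest of the three and the direct connection model is the slowest.

The additional variables of the Hypergraph models therefore look superfluous. They do not improve the bound, and they can be chosen integral whenever the compositions are. A solver, however, can branch on them and use them in cutting planes. This raises a question that the LP comparison leaves open: *are the three models still equally strong under branch-and-cut?*

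We answer this question in four steps. First, we establish the inequalities between smallest tree sizes that hold on all instances. Second, we give a branching rule on parking arcs that solves a whole class of line instances, for arbitrary costs, with quasi-polynomially many nodes. The other two models can need exponentially many on this class. Third, we show that branching on direct connection arcs can be exponentially better than branching on parking arcs. Fourth, we show that cuts on direct connection arcs can be exponentially better than every combination of split branching and split cuts in the other two models. Together, these results show that the inequalities of the first step are the only ones.

Section 2 describes the problem and Section 3 reviews earlier work. Section 4 states the models and proves the general inequalities. Section 5 contains the separations, and Section 6 concludes.

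## 2 The Rolling Stock Scheduling Problem

Every trip of a timetable must be operated by a *composition*, a sequence of train units taken from a list of options for that trip. In the NS setting, the connections between trips and their follow-on trips are given. Most connections are 1-to-1, and a few split or join trains.

During a connection, the composition may change in one of several listed ways. Coupled units are *pulled out* of a depot and uncoupled units are *pulled in*. There is one depot for every station and unit type, with prescribed inventories at the start and at the end of the day. The task is to choose compositions and composition changes of minimum cost such that no depot runs short.

## 3 Earlier Model Comparisons

### 3.1 Rolling Stock Models

Haahr et al. (2016) compare two rolling stock models numerically, and Grimm et al. (2023) add an analytic comparison of LP bounds. In a related spirit, Yamin et al. (2026) transfer cuts between Dantzig–Wolfe and arc-flow reformulations. We know of no analytic comparison of tree sizes for rolling stock models.

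### 3.2 Branching and Cutting

Exponential lower bounds for variable branching go back to the parity example of Jeroslow (1974). Basu et al. (2020) obtain one from disjoint triangles. We embed both examples in timetables. Binary search on partial sums appears in the refutations of Beame et al. (2018), and repairing a rounded LP solution by a few exchanges is a standard proximity argument (Eisenbrand and Weismantel 2020). Our branching rule combines these two ideas. Its new ingredient is a way to find such exchanges from partial sums alone.

Additional variables are known to strengthen split cuts (Bodur et al. 2017, Dash et al. 2018). Closest to our last result, de Oliveira Oliveira and Pudlák (2019) use bipartite matchings to show that Lovász–Schrijver proofs, which multiply variables, can be superpolynomially shorter than cutting plane proofs. Our lower bound uses the interpolation theorem of Gläser and Pfetsch (2023) and the monotone circuit argument of Cavalar et al. (2025), which we adapt to real gates along the lines of Pudlák (1997).

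### 3.3 Discussion

In this earlier work, additional variables are introduced in order to strengthen a formulation. Here they are dictated by existing models and only route identical units through a depot. The issue is what these particular variables can achieve, and on which timetables.

## 4 Analytic Model Comparison

Table 1 lists our notation. Logarithms have base 2, and $\xi(W)$ stands for $\sum_{i\in W}\xi_i$.

| Symbol | Meaning |
|---|---|
| C, HD, HA | Composition model; full Hypergraph model with depots, with all direct connections |
| $x$ | variables for compositions and composition changes |
| $q_g(x)$ | number of units moved by depot event $g$ |
| $y_{gh}$ | flow on the direct connection arc from $g$ to $h$ |
| $\nu_{\rm IP}$ | optimal integer value, $\infty$ if there is no solution |
| $\tau({\rm M}),\ \sigma({\rm M})$ | smallest tree size for model M with variable branching, with split branching |

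*Table 1: Notation.*

### 4.1 The NS Setting: Three Models

All models have binary variables $x$ that select one composition per trip and one change per connection, linked by flow conservation. Let $X$ be the LP relaxation of these constraints. The cost is $c^Tx$.

If all connections are 1-to-1, the trips form sequences, which we call *trains*. A consistent choice of compositions and changes for one train is a *schedule*. Schedules are paths in a layered graph, so $X$ is then the product of the polytopes $X_i$, where $X_i$ is the convex hull of the schedules of train $i$.

Each depot has a chronological list of *events*, one for each pull-out or pull-in arc. We assume that different trains use a depot at different times. The *amount* $q_g(x)$ of an event $g$ is a linear form with integer coefficients and with values in $[0,1]$ on $X$. The *inventory* after an event is the start inventory, plus the amounts pulled in so far, minus the amounts pulled out so far. The models differ as follows.

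- Model C requires that all inventories are non-negative and that the end inventories are met.
- Model HD also has an integer variable for each amount and each inventory. These are its pull-out, pull-in, and parking arcs.
- Model HA treats the start inventory as a pull-in and the end inventory as a pull-out. It has an integer variable $y_{gh}\ge0$ for each pull-in $g$ and each later pull-out $h$ of the same depot, subject to
$$\sum_h y_{gh}=q_g(x),\qquad \sum_g y_{gh}=q_h(x).$$

Our HA is the unrestricted model ${\rm H}\overline{\rm A}$ of Grimm et al. (2023). By their Corollary 2, the LP relaxations of the three models have the same projection onto $x$, and so do their sets of integer solutions.

A depot has *at most $k$ peaks* if its events can be divided into $k$ consecutive blocks such that, in each block, all pull-outs precede all pull-ins. The start and the end of the day do not count as events here. A morning and an evening rush hour give two peaks.

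### 4.2 Branch-and-Bound Trees

Let $v$ be the vector of all variables of a model. A *tree* has the LP relaxation at its root, and each inner node is divided by a *split*
$$\alpha^Tv\le\beta\quad\text{or}\quad\alpha^Tv\ge\beta+1,$$
with $\alpha$ and $\beta$ integral. The tree *solves* the model if the LP at every leaf is infeasible or has value at least $\nu_{\rm IP}$. Let $\sigma({\rm M})$ be the least number of leaves of a tree that solves M. Let $\tau({\rm M})$ be the least number when every $\alpha$ must be a unit vector.

The measure $\sigma$ also covers split cuts, which include Chvátal–Gomory, Gomory mixed-integer, and lift-and-project cuts. To simulate such a cut, scale it to integer coefficients, branch on it, and close the violating child with the split from which the cut was derived. This adds two leaves. Lower bounds on $\sigma$ therefore bound the total number of branchings and split cuts, up to a constant factor.

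### 4.3 Model Comparison

**Theorem 1.** *In an NS setting, the following holds.*

a) $\tau({\rm HD})\le\tau({\rm C})$ *and* $\tau({\rm HA})\le\tau({\rm C})$.

b) $\sigma({\rm HA})\le\sigma({\rm HD})=\sigma({\rm C})$.

c) *If every depot has at most one peak, then also* $\tau({\rm HD})\le\tau({\rm HA})$ *and* $\sigma({\rm HA})=\sigma({\rm C})$.

*Proof.*

a) A tree for C branches only on $x$. If it is used for HD or HA, each node has the same projection onto $x$ as before, and hence the same value.

b) The same argument gives $\sigma({\rm HA}),\sigma({\rm HD})\le\sigma({\rm C})$. On the LP relaxation, each variable of HD is an affine function of $x$ with integer coefficients. Substituting these functions turns a tree for HD into a tree for C.

c) With one peak, there are three kinds of direct connection arcs. An arc from the start to a pull-out carries the amount of that event, and so does an arc from a pull-in to the end. The arc from the start to the end carries the inventory after the last pull-out. Each variable of HA thus equals a variable of HD, and every tree for HA is a tree for HD. ∎

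## 5 Separating the Models

### 5.1 Branching on Parking Arcs

Consider an instance with 1-to-1 connections and trains $1,\dots,n$. A *wave* is a block of consecutive events of one depot, either all pull-outs or all pull-ins, along which the train numbers do not decrease. We call the instance a *$K$-regular line* if

- i) the events of all depots can be divided into at most $K$ waves in total;
- ii) each train has at most $K$ schedules and moves at most $K$ units in each wave.

For example, let trains of bounded length, formed from a fixed set of unit types, follow each other along a fixed line for a bounded number of rounds. If each station permits only coupling or only uncoupling within a round, the instance is $K$-regular for a constant $K$. The number of trains, the inventories, and the costs are arbitrary.

Dynamic programming solves such instances in polynomial time. Our concern is which models allow branch-and-bound to exploit their structure. Parking arcs reveal partial sums over the trains, and the next lemma shows that a few of these sums suffice to locate a small exchange.

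**Lemma 2.** *For every $K$ there is a number $k$ with the following property. Let $d\le K$, and let $v_1,\dots,v_n\in\{-K,\dots,K\}^d$ be unknown vectors with known sum $t$, where $\|t\|_\infty\le K^2$. By adaptively asking for at most $k\lceil\log n\rceil$ partial sums $v_1+\dots+v_j$, one can find sets $J\subseteq F\subseteq\{1,\dots,n\}$ with*
$$|F|\le k\qquad\text{and}\qquad\sum_{i\in J}v_i=t,$$
*such that both partial sums adjacent to each $i\in F$ are known.*

*Proof.* Let $B=\{-K,\dots,K\}^d$ and $\kappa=|B|$. For $U\subseteq B$, let $\langle U\rangle$ be the set of non-negative integer combinations of $U$.

Put $\theta_0=0$. Given $\theta_j$, choose $\theta_{j+1}>\theta_j$ such that, for all $U\subseteq B$, every $u\in\langle U\rangle$ with $\|u\|_\infty\le K^2+K\kappa\theta_j$ is a combination of $U$ with coefficients at most $\theta_{j+1}$. This is possible because there are only finitely many such pairs $(U,u)$.

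We start with $F=\emptyset$ and proceed in rounds. Let $\mu(v)$ be the number of indices $i\in F$ with $v_i=v$. One of the $\kappa+1$ intervals $(\theta_j,\theta_{j+1}]$, $0\le j\le\kappa$, contains none of the numbers $\mu(v)$. For this $j$, put
$$U=\{v:\mu(v)>\theta_{j+1}\},\qquad F'=\{i\in F:v_i\notin U\},\qquad u=t-\sum_{i\in F'}v_i .$$
Then $|F'|\le\kappa\theta_j$, and so $\|u\|_\infty\le K^2+K\kappa\theta_j$.

If $u\in\langle U\rangle$, then $F\setminus F'$ contains enough copies of the vectors in $U$ to represent $u$. These indices together with $F'$ form $J$, and we stop.

Otherwise, the sum of the $v_i$ over $\{1,\dots,n\}\setminus F'$, which is $u$, lies outside $\langle U\rangle$. The set $\langle U\rangle$ is closed under addition. Hence, if the sum over an interval, omitting $F'$, lies outside $\langle U\rangle$, the same is true for one of its halves. A binary search with at most $\lceil\log n\rceil$ questions therefore finds an index $i\notin F'$ with $v_i\notin\langle U\rangle$. Since $v_i\notin U$, we have $i\notin F$ and $\mu(v_i)\le\theta_\kappa$. We add $i$ to $F$ and start the next round.

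No multiplicity ever exceeds $\theta_\kappa+1$, so there are at most $\kappa(\theta_\kappa+1)$ searches. Let $k$ be the largest of these bounds over $d\le K$. ∎

**Theorem 3.**

a) *For fixed $K$, every $K$-regular line with $n\geq2$ trains satisfies $\tau({\rm HD})\le n^{O(\log n)}$.*

b) *For every odd $n$, there is a 3-regular line with $n$ trains, one unit type, and one peak per depot such that $\tau({\rm C})\ge\tau({\rm HA})\ge2^{(n+1)/2}$.*

*Proof.* a) Let there be $d\le K$ waves. Let $a_i(x)\in[0,K]^d$ list the numbers of units that train $i$ moves in them, and put $A_j=a_1+\dots+a_j$. Once the inventory before a wave is fixed, the entry of $A_j$ for this wave is determined by a single parking arc. Branching on this arc fixes the entry to one of at most $Kn+1$ integers.

*Fixing the totals.* We go through the waves in chronological order and fix $A_n$. This creates at most $(Kn+1)^d$ nodes. Consider a feasible one, with $A_n=b$ and LP value $\nu$. Inventories are monotone within a wave, and their values between waves depend only on $b$. Hence every $x\in X$ with $A_n(x)=b$ is feasible, and these are exactly the points of the node.

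By LP duality, there is a vector $\pi$ such that all points of the node satisfy
$$c^Tx=\nu+\sum_{i=1}^n\rho_i(x_i).\tag{1}$$
Here $x_i$ is the part of $x$ that belongs to train $i$, and the reduced cost $\rho_i\geq0$ is the function $c_i^Tx_i-\pi^Ta_i(x_i)$ minus its minimum over $X_i$.

Write the LP of the node with one weight per schedule. It has $n+d$ equations, so in a basic optimal solution at most $d$ trains use more than one schedule. For each train $i$, choose a schedule $z_i$ of positive weight. Then $\rho_i(z_i)=0$, and $t=b-\sum_i a_i(z_i)$ satisfies $\|t\|_\infty\le K^2$.

*Finding an exchange.* We run the procedure of Lemma 2 on the vectors $v_i=a_i(x)-a_i(z_i)$, whose sum is $t$. When it asks for the $j$th partial sum, we branch on parking arcs until $A_j$ is fixed, and continue at each feasible node that results.

The points of such a node may be fractional. The answers, however, are integral, and the answers at positions $i<j$ differ by at most $K(j-i)$ in each entry. They are therefore the partial sums of some sequence in $\{-K,\dots,K\}^d$, and the lemma applies on every feasible branch. It yields sets $J\subseteq F$, and $v_i$ is fixed in the LP for every $i\in F$.

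*Closing the node.* We now branch on the variables of the trains in $F$ until each of them has a single schedule $s_i$ left. This creates at most $K^k$ leaves.

At a feasible leaf, consider the solution that uses $s_i$ for $i\in J$ and $z_i$ for all other trains. It has $A_n=\sum_ia_i(z_i)+t=b$, so it is a feasible integer solution of the instance. By (1), its cost is $\nu+\sum_{i\in J}\rho_i(s_i)$, and this number is thus at least $\nu_{\rm IP}$. Again by (1), every point of the leaf costs at least as much. The tree therefore solves HD, and it has at most
$$(Kn+1)^{K(1+k\lceil\log n\rceil)}K^k=n^{O(\log n)}$$
leaves.

b) The trains run one after another through three stations. Each leaves the first station with one unit. At the second station it may couple one or two units, at a shunting cost of 1 in either case, and it ends at the third station. The start inventories are $(n,n,0)$ and the end inventories are $(0,0,2n)$. All $n$ units at the second station must be picked up, so $\nu_{\rm IP}=(n+1)/2$.

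Let $\xi\in[0,1]^n$ have sum $n/2$. Let train $i$ couple two units with weight $\xi_i$ and none with weight $1-\xi_i$. This defines an LP solution of cost $n/2$, so no leaf may contain such a point.

On these points, each variable of HA is constant or equal to some $\xi_i$ or $1-\xi_i$. Indeed, the direct connection arcs are as in the proof of Theorem 1c), and the arcs from start to end carry no flow. A branching therefore either keeps all remaining points in one child, or fixes a new $\xi_i$ to 0 in one child and to 1 in the other. As long as at most $(n-1)/2$ of the $\xi_i$ are fixed, some point remains. Hence there are at least $2^{(n+1)/2}$ leaves. The bound for C follows from Theorem 1a). ∎

The rule in part a) does not need to know $\nu_{\rm IP}$. The cheapest solution that it constructs at a leaf is optimal.

### 5.2 Branching on Direct Connection Arcs

The remaining separations use a small unit type $S$ and a large unit type $L$. Every train starts and ends at its own home station, which holds one unit of each type. The train takes one of them as its *core* and keeps it all day. A large core costs 1, and there are no other costs.

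Every other station holds one or two *spare* units of type $S$, both at the start and at the end of the day. Such a station has a list of peaks, each given by a set $W$ of trains. In a peak, all trains of $W$ make a round trip from the station, and they all leave before the first one returns. These trips require composition $L$ or $SS$. A train with a small core thus couples a spare unit before the trip and uncouples it afterwards.

Different peaks take place at disjoint times. Before, between, and after its peak trips, a train makes ordinary trips with its core alone. The number of trips is linear in $\sum_W|W|$.

Let $\xi_i$ be the variable that gives train $i$ a small core. By flow conservation, every variable in $x$ equals some $\xi_i$ or $1-\xi_i$. In a peak, the pull-out and the pull-in of train $i$ both have amount $\xi_i$. The LP relaxation of C becomes
$$\min\sum_i(1-\xi_i)\quad\text{s.t.}\quad \xi(W)\le b_W\ \text{ for all peaks }W,\quad 0\le\xi\le1,\tag{2}$$
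where $b_W$ is the number of spare units at the station of $W$.

**Theorem 4.** *For every $m$, there is an instance with $O(m)$ trips and at most two peaks per depot such that $\tau({\rm HA})\le2m+1$ and $\tau({\rm C})\ge\tau({\rm HD})\ge2^m$.*

*Proof.* Take $m$ disjoint triples $\{u,v,w\}$ of trains. Each triple has three stations of its own, with one spare unit each. The first has the peak $\{u,w\}$ and the second has the peak $\{v,w\}$. The third has the peak $\{u,v\}$, followed by the peak $\{w\}$. An optimal solution has one small core per triple, so $\nu_{\rm IP}=2m$.

In HA, consider the two arcs at the third station from the pull-ins of $u$ and $v$ to the pull-out of $w$. Flow 1 on either arc forces two small cores, which violates (2). If both flows are 0, the start inventory must supply all three pull-outs, and so $\xi_u+\xi_v+\xi_w\le1$. Branching on these $2m$ arcs in turn gives $2m$ infeasible leaves and one leaf of value $2m$.

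In HD, each non-constant variable equals $\xi(Q)$ or $1-\xi(Q)$, where $Q$ consists of one or two trains of a triple. It lies in $[0,1]$, and it takes both values 0 and 1 on the three optimal patterns of that triple.

We descend through a given tree as follows. When a variable of a triple is first branched to 0 or 1, we enter both children, and in each we assign the triple an optimal pattern that agrees with the branch. At later branchings on this triple, we follow the assigned pattern. At any other branching, one child keeps all LP points, and we follow it.

If we reached a leaf with an unassigned triple, then the assigned patterns and the value $1/2$ for all other $\xi_i$ would give a point of that leaf with cost below $2m$. Every descent therefore divides $m$ times, and there are at least $2^m$ leaves. The bound for C follows from Theorem 1a). ∎

### 5.3 Cutting Planes on Direct Connection Arcs

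The advantage in Theorem 4 disappears if triangle inequalities are added to (2). We now construct an advantage that no small number of split cuts can remove. This requires two published results.

A *monotone real circuit* is a circuit whose gates compute arbitrary non-decreasing functions $\mathbb R^2\to\mathbb R$. Its size is its number of gates.

**Interpolation** (Gläser and Pfetsch 2023, Theorem 4). *Consider a system $Pu+Qz\le a$, $P'u'+Q'z\le a'$ with integer data, $Q\ge0$, $Q'\le0$, and $p$ binary variables $(u,u',z)$. Suppose it has a split tree with $s$ leaves, all of them LP-infeasible. Then a monotone real circuit of size $2^{O(\log p\,\log(ps))}$ separates the vectors $z$ for which the first system has a binary solution from those for which the second has one. That is, it outputs 0 on one set and 1 on the other.*

For the second result, choose uniformly at random a set of odd cardinality among the vertices of $K_{n,n}$. Let $G_0$ consist of all edges with both ends inside or both ends outside this set. The graph $G_0$ has no perfect matching.

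**Matching sunflowers** (Cavalar et al. 2025, Lemma 2). *There is a constant $c_0$ such that, for $0<\varepsilon<1/2$, every family of at least $(c_0\ell\log^2(\ell/\varepsilon))^\ell$ matchings of size $\ell$ in $K_{n,n}$ has a subfamily with the following property. It has at least two members, and if $Y$ is their intersection, then with probability at least $1-\varepsilon$ some member $M$ satisfies $M\setminus Y\subseteq G_0$.*

Cavalar et al. deduce the next bound for Boolean circuits. We need it for real gates, and therefore give the proof.

**Lemma 5.** *A monotone real circuit that outputs 1 on the subgraphs of $K_{n,n}$ with a perfect matching, and 0 on all others, has size $2^{\Omega((n/\log^2n)^{1/3})}$.*

*Proof.* Let $n$ be large. Put $w=\lfloor\gamma(n/\log^2n)^{1/3}\rfloor$, $\varepsilon=n^{-6w}$, and $r=n/12$. For a small enough constant $\gamma>0$, we have $c_0\ell\log^2(\ell/\varepsilon)\le r$ for all $1\le\ell\le2w$.

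Let $G_1$ be a uniformly random perfect matching. It contains a given matching of size $\ell$ with probability $(n-\ell)!/n!\le(\mathrm e/n)^\ell$. It therefore contains one of at most $r^\ell$ given matchings of size $\ell$ with probability at most $4^{-\ell}$.

We approximate each gate by a list $\Lambda$ of *terms* $(M,\alpha)$, where $M$ is a matching and $\alpha\in\mathbb R$. Its value on a graph $G$ is
$$\Lambda(G)=\max\{\alpha:(M,\alpha)\in\Lambda,\ M\subseteq G\}.$$
Among terms with the same matching, we keep only one of largest value. Each gate's list will have a term with $M=\emptyset$, at most $r^\ell$ terms of each size $\ell\le w$, and no larger terms. The input for an edge $e$ is represented exactly by $(\emptyset,0)$ and $(\{e\},1)$.

Consider a gate that applies $\varphi$ to gates with lists $\Lambda$ and $\Lambda'$. We build its list in three steps.

1. Form the terms $(M\cup M',\varphi(\alpha,\alpha'))$ for all $(M,\alpha)\in\Lambda$ and $(M',\alpha')\in\Lambda'$ such that $M\cup M'$ is a matching. The resulting value on $G$ is at most $\varphi(\Lambda(G),\Lambda'(G))$, with equality if $G$ is a matching.

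2. While more than $r^\ell$ terms have size $\ell$ for some $\ell\ge1$, take a sunflower among their matchings, with intersection $Y$. Replace its term $(M,\alpha)$ of least value by $(Y,\alpha)$. This never lowers the value on any graph. It raises the value on $G_0$ only if $G_0$ contains $Y$ but no member of the sunflower, which has probability at most $\varepsilon$. Each replacement reduces the total number of edges in the list. Hence there are at most $2w(n^2+1)^{2w}\le n^{5w}$ replacements, and the value on $G_0$ rises with probability at most $n^{-w}\le4^{-w}$.

3. Delete all terms with more than $w$ edges. This never raises a value. It lowers the value on $G_1$ with probability at most $\sum_{\ell>w}4^{-\ell}<4^{-w}$.

Suppose the circuit has at most $4^w/2$ gates, and let $\Lambda$ be the list of the output gate. By a union bound and the monotonicity of the gates, each of the events $\Lambda(G_0)\le0$ and $\Lambda(G_1)\ge1$ has probability at least $1/2$. The first event shows that the empty term has value at most 0. The second then requires $G_1$ to contain the matching of a non-empty term. This has probability at most $\sum_{\ell\ge1}4^{-\ell}=1/3$, a contradiction. ∎

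**Theorem 6.** *For every $n$, there is an instance with $O(n^2)$ trips, two unit types, compositions of at most two units, and at most two peaks per depot, such that the following holds.*

a) *Adding $n^2$ inequalities with three non-zero coefficients each raises the LP bound of HA to $\nu_{\rm IP}$. Each of them is both a Chvátal–Gomory cut and a lift-and-project cut for the original relaxation. In particular, $\sigma({\rm HA})\le n^2+1$.*

b) $\sigma({\rm C})=\sigma({\rm HD})\ge2^{\Omega(n^{1/3}/\log^{5/3}n)}$.

*Proof.* We use the construction of Section 5.2, with one train for each vertex and one for each edge of $K_{n,n}=(V,E)$. Each edge $e=uv$ has a station with two spare units and the single peak $\{e,u,v\}$. Each vertex $u$ has a station with one spare unit and two peaks: first the set $\delta(u)$ of edges at $u$, and then $\{u\}$. The constraints of (2) are
$$\xi_e+\xi_u+\xi_v\le2\quad(e=uv\in E),\qquad\xi(\delta(u))\le1\quad(u\in V),\qquad0\le\xi\le1.\tag{3}$$

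a) At the station of $u$, let $y_{eu}$ be the flow from the pull-in of train $e\in\delta(u)$ to the end inventory. The only other destination of this pull-in is the pull-out of train $u$, which has amount $\xi_u$. The pull-in of train $u$ must send its whole amount to the end inventory, which is 1. Hence the LP relaxation of HA implies
$$y_{eu}\ge\xi_e-\xi_u,\qquad\sum_{e\in\delta(u)}y_{eu}\le1-\xi_u.\tag{4}$$
For $e=uv$, it follows from $y\ge0$, (3), and (4) that
$$y_{eu}+y_{ev}-\xi_e\ \ge\ \max\{-\xi_e,\ 2\xi_e-2\}\ \ge\ -\tfrac23 .$$
Rounding up gives the Chvátal–Gomory cut
$$y_{eu}+y_{ev}\ge\xi_e.\tag{5}$$
The maximum above is 0 for $\xi_e\in\{0,1\}$, so (5) is also a lift-and-project cut for the variable $\xi_e$.

Summing (5) over all edges and using (4) yields $\xi(E)\le2n-\xi(V)$. The cost is thus at least $|E|+|V|-2n=n^2$. Small cores for exactly the vertex trains attain this value, so $\nu_{\rm IP}=n^2$. Branching on the cuts in turn gives $n^2$ infeasible leaves and one leaf of value $n^2$.

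b) Take a tree with $s$ leaves that solves C, and write its splits in terms of $\xi$. No leaf contains a solution of (3) with $\xi(E)+\xi(V)\ge2n+1$. Introduce variables $z\in\{0,1\}^E$ and the two systems
$$\xi_u+\xi_v+z_e\le2\quad(e=uv\in E),\qquad\xi(V)\ge n+1,\tag{6}$$
$$\xi_e-z_e\le0\quad(e\in E),\qquad\xi(\delta(u))\le1\quad(u\in V),\qquad\xi(E)\ge n.\tag{7}$$
Every common solution of (6) and (7) in the unit cube satisfies (3) and $\xi(E)+\xi(V)\ge2n+1$. Applied to (6) and (7), the tree therefore has only infeasible leaves.

The two systems share only $z$, with the signs required for interpolation. Regard $z$ as a subgraph of $K_{n,n}$. System (7) has a binary solution exactly if this graph has a perfect matching. System (6) has one exactly if the graph has a stable set of size $n+1$. By König's theorem, this means that it has no perfect matching.

Interpolation gives a monotone real circuit of size $2^{O(\log n\,\log(ns))}$ that separates the two cases. Being monotone, it outputs 1 on the graphs with a perfect matching. Lemma 5 now gives $\log n\,\log(ns)=\Omega((n/\log^2n)^{1/3})$, which is the claimed bound. The equality with $\sigma({\rm HD})$ is Theorem 1b). ∎

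The cuts in part a) need not be guessed, because one can optimize over the first lift-and-project closure in polynomial time (Balas et al. 1993). The proof of b) also applies if the solver rounds up its LP bounds before pruning.

If the number of peaks is not restricted, two stations suffice. Merge all home stations, and run the peaks of the other stations, station by station, at one hub with two spare units. For each vertex $u$, add two round trips from the hub that must each be run by a single $S$. The first starts just after the peak $\{u\}$. The second spans both peaks of $u$ and the first trip. The constraints (3) do not change. The depot is empty during the first trip, so no flow passes its pull-out, and this pull-out replaces the end inventory in (4).

### 5.4 Discussion

Table 2 collects the separations.

| Instances | Measure | C | HD | HA |
|---|---|---|---|---|
| $K$-regular lines, $K\ge3$, worst case | $\tau$ | $\ge2^{\Omega(n)}$ | $\le n^{O(\log n)}$ | $\ge2^{\Omega(n)}$ |
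| Theorem 4 | $\tau$ | $\ge2^m$ | $\ge2^m$ | $\le2m+1$ |
| Theorem 6 | $\sigma$ | $\ge2^{n^{1/3-o(1)}}$ | $\ge2^{n^{1/3-o(1)}}$ | $\le n^2+1$ |

*Table 2: Tree sizes of three models with equal LP bounds.*

Reading off the pairs of models gives the following result.

**Corollary 7.** *Let ${\rm M},{\rm M}'\in\{{\rm C},{\rm HD},{\rm HA}\}$ be distinct, and let $\omega\in\{\tau,\sigma\}$. Either Theorem 1a) or b) gives $\omega({\rm M})\le\omega({\rm M}')$ for all instances, or there are instances with $N$ trips, for arbitrarily large $N$, and with at most two peaks per depot, such that $\omega({\rm M}')\le N^{O(\log N)}$ and $\omega({\rm M})\ge2^{N^{\Omega(1)}}$.*

The two kinds of arcs help in different ways. A parking arc is a linear function of the compositions, so split branching on C can imitate it. A direct connection arc can record the history of a unit. In Theorem 6, integer solutions satisfy $y_{eu}=\xi_e(1-\xi_u)$: the spare unit serves train $e$ in the morning and stays parked in the evening. By Theorem 1c), a second peak is necessary for such information to arise.

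## 6 Conclusion

We compared three rolling stock models whose LP relaxations have the same projection. The Composition model never has smaller trees than either Hypergraph model. Under variable branching, each Hypergraph model can be exponentially better than both other models. With split disjunctions and split cuts, the depot model is equivalent to the Composition model, while the direct connection model can be exponentially better than both.

These are worst-case results, and we report no computations. They are consistent with the experiments of Grimm et al. (2023), in which the gaps are small and little branching is needed. For harder instances, they give a reason to test branching on inventories, and to keep direct connection arcs at depots with few spare units.

Two questions remain open. The constant in the exponent of Theorem 3a) is very large, and we do not know whether regular lines admit variable branching trees of polynomial size. We also do not know whether variable branching on HA can be superpolynomially better than split branching on C.
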